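# A Short Proof of Fixed-Point Optimality for the Learning Model Predictive Controller under LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the optimality theorems of Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones for Learning Model Predictive Control (LMPC) of linear systems with polyhedral constraints and quadratic cost. They concern a fixed point that is reached after finitely many iterations and satisfies a Linear Independence Constraint Qualification (LICQ). We derive both theorems from one explicit perturbation and a telescoping sum, without the KKT theorem, induction on the horizon, or sensitivity results for parametric programs. The fixed point is optimal on every finite interval with fixed endpoints. It solves the infinite-horizon problem if and only if that problem has an optimizer with bounded states. This proviso is implicit in the original proof and holds automatically when the state weight is positive definite. An example shows that it can fail when the weight is only semidefinite.

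## I. Introduction

Model Predictive Control (MPC) replaces an infinite-horizon problem by a sequence of short ones, in which a terminal set and a terminal cost account for the future [1]. When a task is repeated, both can be built from earlier executions. This is the idea of the LMPC scheme, introduced by Rosolia and Borrelli in [2] and given a convex form for linear systems in [3]. The closed-loop cost never grows from one execution to the next, so it is natural to ask whether a trajectory at which the scheme stalls is optimal.

A first answer is [2, Theorem 3]. It gives optimality on finite intervals under an interiority condition that allows the states to be perturbed one at a time. Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones [4] replaced that condition by an LICQ, which permits saturated inputs and underactuated systems. For finite intervals [4, Theorem 1], they take KKT multipliers on consecutive prediction windows, show that these agree on the overlap, join them, and proceed by induction on the horizon. For the infinite horizon [4, Theorem 2], they add an argument based on asymptotic stability and on Lipschitz continuity of the value of a parametric quadratic program. We know of no other proof under the LICQ condition.

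In this note we obtain both theorems by summing a single one-step inequality (Lemma 2). We read LICQ as a controllability property: any state deviation can be steered to zero in $N-1$ steps without disturbing the active constraints. A controller with horizon $N$ has one step to spare. It can therefore compare correcting a deviation at once with taking an arbitrary admissible step first, and this comparison is the inequality.

We recover [4, Theorem 1] under its original hypotheses. For [4, Theorem 2] we also require the infinite-horizon optimizer to have bounded states. The statement in [4] omits this proviso, but its proof uses the stronger property that the optimizer tends to the origin. We show that the proviso is necessary, so our proof covers every instance in which that statement is true.

Adding a telescoping linear term to the cost is a classical way to certify optimality [5], known in economic MPC as rotating the cost [6]. Pricing a deviation by the cost of returning to a reference path goes back to the envelope argument of [7]. What we add is the perturbation (9), which produces such a certificate directly from optimality over $N$ steps. The facts we take from [2]–[4] are credited and proved again, so no proof below relies on a cited result.

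*Notation:* $\mathrm{Vec}(\cdot)$ stacks its arguments into one column, and $\boldsymbol z_{s:t}=\mathrm{Vec}(z_s,\dots,z_t)$. The closed convex hull is $\mathrm{Conv}(\cdot)$. A state-input pair is written $z=\mathrm{Vec}(x,u)$, with the same indices and accents on all three letters.

## II. Problem Formulation

We work in the setting of [4]. The dynamics and constraints are

$$x_{t+1}=Ax_t+Bu_t,\qquad z_t\in\mathcal Z=\mathcal X\times\mathcal U=\{z: Fz\le b\},\tag{1}$$

where the polyhedra $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^d$ have the origin as an interior point. For a given initial state $x_S$, the problem of interest is

$$J^*=\inf\Big\{\sum_{t=0}^\infty h(z_t)\ :\ x_0=x_S,\ \text{(1) holds for all } t\ge0\Big\}.\tag{2}$$

**Assumption 1.** The running cost is $h(z)=z^\top Hz$, where $H=\mathrm{diag}(Q,R)$, $Q\succeq0$ and $R\succ0$.

We call $\boldsymbol z_{0:T-1}$ a *$T$-step path from $x_0$ to $x_T$* if $x_{k+1}=Ax_k+Bu_k$ for $0\le k<T$. Its cost is $\sum_{k<T}h(z_k)$, and it is *admissible* if every $z_k$ lies in $\mathcal Z$. Linear combinations of paths are paths. For a fixed initial state, the cost is strictly convex in the inputs.

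## III. Learning Model Predictive Control

This section summarizes the scheme of [2], [3]. Iteration $j$ starts at $x_S$ and produces a trajectory $\boldsymbol z^j=(z_0^j,z_1^j,\dots)$ with costs-to-go $J_t^j=\sum_{k\ge t}h(z_k^j)$.

### A. Safe Set and Value Function Approximation

After iteration $j$, the safe set is $\mathcal{CS}^j=\mathrm{Conv}\{x_k^i: 0\le i\le j,\ k\ge0\}$ and the terminal cost is

$$V^j(x)=\inf\Big\{\sum_{i,k}\gamma_k^iJ_k^i\ :\ \gamma_k^i\ge0,\ \sum_{i,k}\gamma_k^i=1,\ \sum_{i,k}\gamma_k^ix_k^i=x\Big\},\tag{3}$$

with sums over $0\le i\le j$ and $k\ge0$. This function is convex and nonnegative, and $V^j(x_k^i)\le J_k^i$ at every stored state.

**Assumption 2.** The initial trajectory $\boldsymbol z^0$ is feasible for (2), has finite cost, and tends to zero.

### B. LMPC Policy

At iteration $j\ge1$ and state $x$, the controller with horizon $N$ solves

$$W^j(x)=\min\ \sum_{k=0}^{N-1}h(z_k)+V^{j-1}(x_N)\tag{4}$$

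over the admissible $N$-step paths from $x$ to a point $x_N\in\mathcal{CS}^{j-1}$. It applies the first input of the optimal path and repeats at the next state. As in [4], attainment of this minimum along the closed loop is part of the definition of the policy.

### C. Properties

We need only the following standard bounds [2], [3], together with boundedness of the closed loop.

**Proposition 1.** *Under Assumptions 1–2, every $\boldsymbol z^j$ is bounded and feasible for (2). Moreover, for all $j\ge1$ and $t\ge0$,*

$$J_t^j\le W^j(x_t^j)\le J_0^{j-1}<\infty.\tag{5}$$

**Proof:** This follows from the usual shifting argument of MPC, which is written out in the Appendix. ∎

## IV. Optimality and Performance Improvement

We first prove the two optimality theorems and then deduce the strict improvement property of [4].

### A. Optimality

Suppose that the scheme reaches a *fixed point* $\bar{\boldsymbol z}$, meaning that $\boldsymbol z^c=\boldsymbol z^{c+1}=\dots=\bar{\boldsymbol z}$ for some finite $c$. Write $\bar J_t=J_t^c$. For $t\ge0$ and $T\ge1$, consider the problem

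$$P_{t,T}:\quad\text{minimize the cost over admissible $T$-step paths from }\bar x_t\text{ to }\bar x_{t+T}.\tag{6}$$

By strict convexity it has at most one optimizer. The next observation is also the starting point of [2] and [4].

**Lemma 1.** *Let Assumptions 1–2 hold and let $\bar{\boldsymbol z}$ be a fixed point. Then $\bar{\boldsymbol z}_{t:t+N-1}$ solves $P_{t,N}$ for every $t\ge0$.*

**Proof:** A feasible path for $P_{t,N}$, of cost $C$ say, is feasible for (4) at iteration $c+1$ and state $\bar x_t$. Hence, by (5),

$$C+\bar J_{t+N}\ \ge\ C+V^c(\bar x_{t+N})\ \ge\ W^{c+1}(\bar x_t)\ \ge\ \bar J_t .$$

So $C\ge\bar J_t-\bar J_{t+N}$, which is the cost of $\bar{\boldsymbol z}_{t:t+N-1}$. ∎

We now state the constraint qualification of [4], which presupposes $N\ge2$.

**Assumption 3 (LICQ).** For every $t\ge1$, the equality constraints and the active inequality constraints of $P_{t,N-1}$ have linearly independent gradients at its optimizer.

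That optimizer is $\bar{\boldsymbol z}_{t:t+N-2}$, because a cheaper path followed by $\bar z_{t+N-1}$ would contradict Lemma 1. Let $F_k$ consist of the rows of $F$ that are active at $\bar z_k$. Assumption 3 then says that the matrix $M_t$ defined by

$$M_t\,\boldsymbol z_{0:N-2}=\begin{bmatrix}x_0\\ (x_{k+1}-Ax_k-Bu_k)_{k=0}^{N-2}\\ (F_{t+k}z_k)_{k=0}^{N-2}\end{bmatrix},\qquad\text{with }x_{N-1}:=0,\tag{7}$$

has full row rank. The following lemma is the core of the note.

**Lemma 2.** *Let Assumptions 1–3 hold for a fixed point $\bar{\boldsymbol z}$. There are vectors $p_t\in\mathbb R^n$ with $p_t\to0$ such that*

$$h(z)-h(\bar z_t)\ \ge\ p_t^\top(x-\bar x_t)-p_{t+1}^\top(Ax+Bu-\bar x_{t+1})\tag{8}$$

*for all $t\ge0$ and $z\in\mathcal Z$, where $x=x_S$ is required if $t=0$.*

**Proof:** For $t\ge1$, let $K_t$ be the first $n$ columns of the right inverse $M_t^\top(M_tM_t^\top)^{-1}$, so that $M_tK_t\xi=\mathrm{Vec}(\xi,0,0)$. By (7), $K_t\xi$ is an $(N-1)$-step path from $\xi$ to $0$ whose stages are annihilated by $F_t,\dots,F_{t+N-2}$, respectively. At $t=0$ only $\xi=0$ will occur, and $K_0=0$ has the same property for that value. Define

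$$p_t=2K_t^\top\,\mathrm{Vec}(H\bar z_t,\dots,H\bar z_{t+N-2}).$$

There are finitely many active sets, hence finitely many distinct matrices $K_t$. Since $\bar J_0<\infty$, we have $h(\bar z_t)\to0$ and thus $H\bar z_t\to0$. It follows that $p_t\to0$.

Now put $\xi=x-\bar x_t$ and $\xi^+=Ax+Bu-\bar x_{t+1}$, and consider

$$\boldsymbol v_{0:N-1}=\underbrace{\mathrm{Vec}(z-\bar z_t,\ K_{t+1}\xi^+)}_{\text{step, then correct}}-\underbrace{\mathrm{Vec}(K_t\xi,\ 0)}_{\text{correct, then rest}}.\tag{9}$$

Both terms are $N$-step paths from $\xi$ to $0$, so their difference is a path from $0$ to $0$. The active rows give

$$F_tv_0=F_t(z-\bar z_t)\le0,\qquad F_{t+k}v_k=0\quad(1\le k\le N-1).$$

The other rows have positive slack, so $\bar{\boldsymbol z}_{t:t+N-1}+\epsilon\,\boldsymbol v_{0:N-1}$ is feasible for $P_{t,N}$ for all small $\epsilon\ge0$. By Lemma 1, the derivative of its cost at $\epsilon=0$ is nonnegative:

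$$0\ \le\ 2\sum_{k=0}^{N-1}\bar z_{t+k}^\top Hv_k\ =\ 2\bar z_t^\top H(z-\bar z_t)+p_{t+1}^\top\xi^+-p_t^\top\xi .$$

Convexity gives $2\bar z_t^\top H(z-\bar z_t)\le h(z)-h(\bar z_t)$, and (8) follows. ∎

Let $\boldsymbol z_{t:t+T-1}$ be any admissible path that starts at $\bar x_t$. When (8) is summed along this path, the right-hand side telescopes:

$$\sum_{k=t}^{t+T-1}h(z_k)\ \ge\ \sum_{k=t}^{t+T-1}h(\bar z_k)-p_{t+T}^\top(x_{t+T}-\bar x_{t+T}).\tag{10}$$

Both theorems follow from this inequality.

**Theorem 1 (Theorem 1 in [4]).** *Suppose that the LMPC reaches a fixed point $\bar{\boldsymbol z}$ and that Assumptions 1–3 hold. Then $\bar{\boldsymbol z}_{t:t+T-1}$ is the unique optimizer of $P_{t,T}$ for every $t\ge0$ and $T\ge1$.*

**Proof:** A feasible path for $P_{t,T}$ ends at $\bar x_{t+T}$, so the last term in (10) is zero. Uniqueness follows from strict convexity. ∎

**Theorem 2 (cf. Theorem 2 in [4]).** *Under the hypotheses of Theorem 1, $\bar{\boldsymbol z}$ has the least cost among the feasible trajectories of (2) with bounded states. It is the unique optimizer of (2) if and only if (2) has an optimizer with bounded states.*

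**Proof:** Apply (10) with $t=0$ to a feasible trajectory with bounded states. The sequence $x_T-\bar x_T$ is bounded by Proposition 1, and $p_T\to0$. Letting $T\to\infty$ gives $\sum_{k\ge0}h(z_k)\ge\bar J_0$, which is the first claim.

In particular, if some optimizer has bounded states, then $\bar{\boldsymbol z}$ is optimal. It is the only optimizer, since $J^*<\infty$ and the cost is strictly convex in the inputs. The converse holds because $\bar{\boldsymbol z}$ is bounded. ∎

**Remark 1.** The proviso in Theorem 2 is automatic if $\mathcal X$ is bounded or $(A,Q)$ is detectable, and in particular if $Q\succ0$. In these cases every feasible trajectory of finite cost has bounded states, so the first claim already makes $\bar{\boldsymbol z}$ optimal. This is clear for bounded $\mathcal X$. In the detectable case, choose $L$ with $A-LQ$ Schur stable. Finite cost gives $Qx_t\to0$ and $u_t\to0$, so $x_{t+1}=(A-LQ)x_t+LQx_t+Bu_t$ tends to zero.

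**Remark 2.** To compare with [4], let $t\ge1$ and multiply the stationarity condition $M_t^\top\mu=-2\,\mathrm{Vec}(H\bar z_t,\dots,H\bar z_{t+N-2})$ by $K_t^\top$. This shows that $-p_t$ is the KKT multiplier of the initial condition in $P_{t,N-1}$. Our proof defines this one vector by a formula, and never needs the existence, signs or compatibility of multipliers. The same formula gives $p_t\to0$, which replaces the Lipschitz estimate, uniform in the horizon, that is used in [4].

### B. Performance Improvement

For completeness we derive the improvement property. The argument in this subsection is that of [4, Lemma 1 and Corollary 1].

**Corollary 1.** *Let Assumptions 1–2 hold and let $j\ge1$. Either $J_0^j<J_0^{j-1}$, or $\boldsymbol z^{j-1}$ is a fixed point. In the second case, if Assumption 3 holds at that fixed point and (2) has an optimizer with bounded states, then $J_0^j=J_0^{j-1}=J^*$.*

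**Proof:** By (5), we only need to treat the case $J_0^j=J_0^{j-1}$. Suppose that the two iterations agree at all times before $t$. Then they share the state and the cost-to-go at time $t$. In problem (4) at that state, the path $\boldsymbol z^{j-1}_{t:t+N-1}$ has objective at most $J_t^{j-1}=J_t^j\le W^j(x_t^j)$. By strict convexity it is the only optimal path, so $z_t^j=z_t^{j-1}$.

Induction on $t$ gives $\boldsymbol z^j=\boldsymbol z^{j-1}$. Storing a trajectory twice changes neither the safe set nor the terminal cost, so all later iterations repeat it. The last claim follows from Theorem 2. ∎

## V. Example

We show that Assumptions 1–3 alone do not imply the proviso of Theorem 2. Take

$$x_{t+1}=2x_t+u_t,\quad Q=0,\quad R=1,\quad\mathcal X=[-1,\infty),\quad\mathcal U=[-2,2],\quad x_S=1,\quad N=2 .$$

The trajectory $x_t^0=2^{-t}$, $u_t^0=-\tfrac32x_t^0$ satisfies Assumption 2 and has $J_t^0=3(x_t^0)^2$. Jensen's inequality applied to (3) gives $V^0(x)\ge3x^2$. By the identity

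$$u^2+3(2x+u)^2=3x^2+(3x+2u)^2,$$

the objective of (4) at iteration 1 and state $x$ is at least $3x^2+\sum_{k=0}^{1}(3x_k+2u_k)^2$. From $x=x_t^0$, the stored continuation has objective at most $3x^2$, so it is the only optimal path. Hence $\boldsymbol z^0$ is a fixed point.

No inequality constraint is active along it, and $M_t=\begin{bmatrix}1&0\\-2&-1\end{bmatrix}$ is invertible, so Assumption 3 holds. The fixed point has cost $3$. However, the input $u_t\equiv0$ is feasible, with $x_t=2^t$, and has cost $0$. Thus [4, Theorem 2] does need the proviso when $Q$ is only semidefinite.

## VI. Conclusions

Under the LICQ condition, one perturbation of length $N$ yields a one-step inequality at a fixed point of the LMPC. Its sum proves optimality on every finite interval with fixed endpoints, and over the infinite horizon whenever that problem has an optimizer with bounded states. Like Theorems 1 and 2 of [4], these results concern fixed points reached after finitely many iterations.

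## VII. Appendix

### Proof of Proposition 1

We use induction on $j$. Suppose that $\boldsymbol z^0,\dots,\boldsymbol z^{j-1}$ are bounded, feasible and of finite cost, which for $j=1$ follows from Assumption 2. Using the first $N$ steps of $\boldsymbol z^{j-1}$ in (4) gives $W^j(x_S)\le J_0^{j-1}$.

Suppose that $W^j(x_t^j)<\infty$. Let the optimal path end at $x_N$, and let $\gamma$ be any weights representing $x_N$ in the definition of $V^{j-1}$. The pair $z_N=\sum\gamma_k^iz_k^i$ lies in $\mathcal Z$, and its successor $x_{N+1}=\sum\gamma_k^ix_{k+1}^i$ lies in $\mathcal{CS}^{j-1}$. By Jensen's inequality and (3),

$$h(z_N)+V^{j-1}(x_{N+1})\le\sum\gamma_k^i\big(h(z_k^i)+J_{k+1}^i\big)=\sum\gamma_k^iJ_k^i .$$

Delete the first stage of the optimal path and append $z_N$. The result is feasible for (4) at $x_{t+1}^j$, and taking the infimum over $\gamma$ gives

$$W^j(x_{t+1}^j)\le W^j(x_t^j)-h(z_t^j).$$

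Thus (4) remains feasible at all times, and $\boldsymbol z^j$ is feasible for (2). Summing the last inequality and using $W^j\ge0$ proves (5).

Finally, (5) and $R\succ0$ bound all planned and applied inputs uniformly in $t$. The state $x_{t+N}^j$ and the terminal state planned at time $t$ are both reached from $x_t^j$ by $N$ such inputs, so their difference is bounded. The planned state lies in the bounded set $\mathcal{CS}^{j-1}$. Hence $\boldsymbol z^j$ is bounded. ∎
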